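# What "Security by Obscurity" Can Buy: Self-Financing Bounties and a Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Park and Park recently showed, in a model of many good and bad hackers racing for a vulnerability, that closed systems are breached more often than open ones. The owners in their model are passive. We show that the ranking reverses when an owner can set the terms of access. We work in their Poisson model, with a positive Lipschitz skill density and finite fourth moments of motivation, and let the owner commit to selling non-transferable access to risk-neutral hackers.

Let $\lambda$ be the expected number of hackers and $k$ the cost of examining the system without the owner's help. Suppose the owner sells access for less than $k$ and gives the proceeds to the first finder if that finder reports. This costs the owner nothing and drives the breach probability to zero in every equilibrium as $\lambda$ grows. For a single system with bounded $k$ and a bounded budget, some mechanism achieves vanishing breach probability if and only if $\lambda k\to\infty$. In particular, none does for an open system.

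We also find the optimal rate for a single system, among all mechanisms that never exceed a fixed budget and make bounded charges only to hackers who receive access. When exploit values have an exponential tail, the optimal breach probability is $\exp(-(\alpha+o(1))\sqrt\lambda)$ for an explicit $\alpha$. Our simple mechanism attains this exponent as its price approaches $k$.

## 1 Introduction

> "… the enemy knows the system being used." [Sha49]

Shannon offered this as an assumption for the analyst. The security community has come to treat it as advice to the designer: determined attackers will learn how a system works anyway, so hiding it mostly keeps out the people who would have helped.

Park and Park [PP26] turned this advice into a theorem. In their model, obscurity is a cost $k$ of examining a system. Bad hackers tend to value a vulnerability more than good hackers do, so they are more willing to pay that cost. With many hackers, and under a tail condition, a closed system is therefore more likely than an open one to fall to a bad hacker.

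Openness wins this comparison, but it does not make a system safe. If a fraction $\beta$ of hackers are bad and everyone examines the system, a bad hacker gets there first with probability about $\beta$, however many hackers there are. An owner wants to know how secure a system can be made, and whether secrecy has any part in the best policy.

We show that it has an essential part. In the model of [PP26] the cost $k$ is burned. An owner who can waive that cost has something to sell, and the revenue can pay for a bounty. Every buyer pays in, but only a buyer who reports is paid out. The barrier then falls mainly on those who intend to exploit.

*Our contributions.* We add an active owner to the Poisson model of [PP26]. The owner can commit, access cannot be resold, and types satisfy the regularity conditions of Section 4. A *pool* sells access at a price below $k$ and awards the proceeds to a buyer who finds the vulnerability first and reports it.

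1. **A pool reverses the ranking** (Theorems 1 and 4). In every equilibrium its breach probability tends to zero as the expected number $\lambda$ of hackers grows. This holds alongside any finite collection of open, closed, or pooled systems. A lone open system in the same market is breached with probability tending to $\beta$.

2. **Obscurity is necessary** (Theorem 2 and Corollary 1). For a single system with bounded $k$ and bounded expected spending, some mechanism achieves vanishing breach probability if and only if $\lambda k\to\infty$.

3. **The pool has the optimal rate** (Theorem 3 and Corollary 2). For a single system, a pool priced near $k$ deters exploits worth up to about $\sqrt{\lambda k\rho D}$, where $\rho$ and $D$ are explicit constants. We prove a matching lower bound for all mechanisms with a fixed budget that make bounded charges only to those who receive access. For exponential and Weibull-type tails, this determines the optimal exponent exactly.

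For example, take parameters from the numerical appendix of [PP26]: $\beta=0.2$, $k=1$, and exponential motivations with mean 2 for bad hackers and 1 for good ones. Let skill weights be uniform on $[1/2,1]$, and consider one system whose owner spends nothing.

| Policy | Breach probability as $\lambda\to\infty$ |
|---|---|
| Closed, passive owner | tends to $1$ |
| Open, passive owner | tends to $0.2$ |
| Open, any mechanism | bounded away from $0$ |
| Closed, best mechanism of the kind in item 3 | $\exp(-(\alpha+o(1))\sqrt\lambda)$, with $\alpha\approx1.016$ |

*Roadmap.* Section 2 reviews earlier work, and Sections 3 and 4 set up the model. Section 5 analyzes one pool, Section 6 treats arbitrary mechanisms, and Section 7 treats many systems. Section 8 discusses limitations. The longer proofs are in the appendices.

## 2 Related Work

The closest work is [PP26], from which we take the players, the contest, and the modeling of obscurity as a cost. Our results are consistent with its theorems, which compare two fixed policies. Anderson [And02] had earlier argued that, in an idealized reliability-growth model, openness helps attackers and defenders equally. Commey [Com26] compares four release policies for AI models when restriction delays the two sides unequally. None of these optimizes over access mechanisms.

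Markets for vulnerabilities were studied by Schechter [Sch02], Ozment [Ozm04], and Kannan and Telang [KT05]. Gal-Or, Hydari and Telang [GHT24] model a race between white and black hats under a vendor-funded bounty. Zhou and Hui [ZH26] show that such bounties can divert attackers into reporting. Oyama, Kamba and Ota [OKO26] find that participation costs imposed on researchers increase breach damage at a fixed bounty. In a pool, attackers also bear the participation cost, and the payments fund the bounty.

Entry fees for contests are an old idea [Tay95, FM99], and adding the fees to the prize has been studied as a way to raise effort [GM12, HLLR19]. Related ideas include lottery finance [Mor00] and bonding against misconduct [BS74]. Our contribution is to determine what this instrument does for security, to show that obscurity is indispensable, and to prove optimality. The force that limits a pool is adverse selection in the sense of Akerlof [Ake70]. Our lower bound uses the envelope method of mechanism design [Mye81, MS02].

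## 3 Overview of Our Models

*The Players.* The number of hackers, or *hats*, is Poisson with mean $\lambda$. Each has an independent private type $\theta=(\mathsf e,w,z)$. The ethical type $\mathsf e$ is bad ($\mathsf B$) with probability $\beta\in(0,1)$ and good ($\mathsf G$) otherwise. The motivation $z$ has distribution $H_{\mathsf e}$. The skill weight $w$ is independent of $(\mathsf e,z)$. Among the hats who examine a system, hat $i$ finds the vulnerability first, or *wins*, with probability $w_i/\sum_jw_j$.

In a system of value $V$, a good winner reports and gains $zV$. A bad winner may exploit and gain $zV$, or report and gain only whatever money is offered. We write
$$r:=z\,\mathbf 1\{\mathsf e=\mathsf G\}$$
for a hat's motivation to report. Payoffs are linear in money. With no money on offer, bad winners exploit, as in [PP26]. Until Section 7 there is one system, with $V=1$.

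*The Owner.* Examining the system costs $k\ge0$, and the system is *open* if $k=0$. The owner can give a hat *access*, which lowers that hat's cost to zero. Access cannot be transferred. The owner commits to a mechanism, which we call a *program*, and play proceeds as follows.

1. Each hat stays out or sends a message. The program sees only the messages. It may randomize, and it treats senders symmetrically. Each sender receives a private signal, which includes whether it has access ($A_i\in\{0,1\}$).
2. Each hat privately decides whether to examine the system, at cost $k(1-A_i)$.
3. The winner, knowing its signal and that it has won, reports or exploits.
4. The program sees who reported, if anyone, and makes a net transfer $t_i$ to each sender.

A hat that stays out has $A_i=t_i=0$, and may still examine the system.

*Which Programs Are Feasible?* We use three nested classes.

- A program has *budget $M$* if $\mathbb E\sum_it_i\le M$ in the equilibrium considered.
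- An *$(M,L)$-program* satisfies $\sum_it_i\le M$ and $t_i\ge-L$ in every outcome.
- A *pay-on-access $(M,L)$-program* also satisfies $t_i\ge-LA_i$.

The last class describes an owner who can collect from anonymous hackers only when handing something over. Within those limits it includes bounties, menus of contracts, auctions and lotteries for access, refundable deposits, and collective rewards.

*The Pool.* A pool has a price $p\in(0,k)$ and a seed $M\ge0$, which may be zero. Anyone may buy access for $p$, and the number of buyers is not announced. A buyer who reports receives $M$ plus all the fees. If no buyer reports, the owner keeps the money. This is a pay-on-access $(M,p)$-program. Running it requires no knowledge of $\lambda$ or of the type distribution.

*How Is Security Measured?* We write $\mathsf{Breach}$ for the unconditional probability that the system has a winner who exploits.

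*Why a Square Root?* Here is the intuition. With $n$ buyers the pot is $np$, so exploits worth less than about $np$ do not pay. But buying is a bet on one's own skill. A hat whose weight is $\delta$ below the buyers' average loses about $p\delta$ on that bet, and gains only about $r/n$ from the chance to report. Buyers therefore come from a band of width about $1/(np)$ at the top of the skill range. Hence $n\approx\lambda/(np)$, and the pot is of order $\sqrt{\lambda p}$.

## 4 Notation and Game-Theory Preliminaries

*Standing assumptions.* The weight $w$ has a positive Lipschitz density $f$ on $[\underline w,1]$, where $0<\underline w<1$. We put $\rho:=f(1)$. Both motivation distributions are atomless, have full support on $\mathbb R_+$, and have finite fourth moments. The density and moment conditions are additional to those of [PP26], while their stochastic dominance and tail conditions are not needed.

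*Notation.* We write $\bar H_{\mathsf e}:=1-H_{\mathsf e}$ and $x_+:=\max\{x,0\}$. The letters $c,C$ denote positive constants that may change from line to line and do not depend on $\lambda$ or on the equilibrium. Define
$$D:=\mathbb E[r+M]+\sqrt{\mathbb E(r+M)^2}\;=\;\min_{d>0}\frac{\mathbb E(r+M+d)^2}{2d}.\tag{1}$$
The minimum is attained at $d=\sqrt{\mathbb E(r+M)^2}$.

*Equilibrium.* A *plan* specifies a hat's message and its later decisions, possibly at random. "Equilibrium" means symmetric Bayesian Nash equilibrium. We assume the measurability and integrability needed for expected payoffs and transfers to be defined.

Each hat sees the other hats as a Poisson population of mean $\lambda$ [Mye98]. We use the *add-one formula* [LP17, Theorem 4.1]: for a Poisson process $\eta$ with finite intensity $\nu$, and $g$ nonnegative or integrable,
$$\mathbb E\sum_{x\in\eta}g(x,\eta-\delta_x)=\int\mathbb E\,g(x,\eta)\,\nu(dx).$$
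Thus $\lambda$ times the expectation for one hat equals the expected sum over all hats.

Finally, let $Y$ be Poisson with mean $m>0$, and let $W\ge0$ depend on $Y$ in any way. Since $(Y-2m)_+\le(Y-m)^2/m$,
$$\mathbb E\frac{Y}{1+W}\le2m\,\mathbb E\frac1{1+W}+1.\tag{2}$$

## 5 Simple Model: One Pool

In an equilibrium of a pool, the buyers are exactly the examiners. Buying without examining wastes $p$, and examining without buying costs $k>p$. We call these hats *entrants*.

The entrants' weights form a Poisson process with some intensity $\nu$. Let $N$ be their number and $W$ their total weight, and set
$$\omega:=\int w\,d\nu,\qquad d:=p\int(1-w)\,d\nu,\qquad P(w):=\mathbb E\frac w{w+W}.$$
Let $\pi(w,r)$ be the payoff from entering and reporting. We state the next lemma for general $V$, for use in Section 7.

**Lemma 1.** *For any open, closed, or pooled system,*
$$\frac w{\omega+2}\le P(w)\le P(1)\le\min\Big\{1,\frac1\omega\Big\}\le\frac3{\omega+2}.\tag{3}$$
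*For a pool,*
$$\frac{w(rV+M+d)}{\omega+2}\;\le\;\pi(w,r)+p(1-w)\;\le\;(rV+M+d+p)P(1),\tag{4}$$
*and in any equilibrium with $\omega>0$,*
$$\mathsf{Breach}\le\frac{\lambda\beta}\omega\,\bar H_{\mathsf B}(p\omega/V).\tag{5}$$

*Proof.* The first inequality in (3) follows from Jensen's inequality. By the add-one formula, the probability that there is a winner is $\int P(w)\,d\nu$. Since $P(w)\ge wP(1)$, we get $\omega P(1)\le1$. The rest of (3) is immediate.

For (4), note that $w(N+1)-(w+W)=w(N-W)-(1-w)W$. Hence
$$\pi(w,r)=(rV+M)P(w)+p\,\mathbb E\frac{w(N-W)}{w+W}-p(1-w)\big(1-P(w)\big).$$
As $N-W=\sum_j(1-w_j)$, the add-one formula turns the middle term into
$$p\int(1-w')\,\mathbb E\frac w{w+w'+W}\,\nu(dw').$$
This lies between $wd/(\omega+2)$ and $dP(w)$, which gives (4).

A bad hat enters in order to exploit only if $zVP(w)\ge p$, and so only if $z\ge p\omega/V$. Each such hat wins with probability at most $1/\omega$. This gives (5). ∎

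**Theorem 1.** *Every pool for a single system has an equilibrium.*

*(a) For each $K$ there are $c,C>0$, depending only on $K$ and the type distribution, such that if $p\le K$ and $\lambda p\ge C$, every equilibrium satisfies*
$$\mathsf{Breach}\le C\sqrt{\lambda p}\;\bar H_{\mathsf B}\big(c\sqrt{\lambda p}\big)\quad\text{and}\quad\Pr[\text{no winner}]\le e^{-c\sqrt{\lambda/p}}.$$
*Both bounds tend to zero as $\lambda p\to\infty$.*

*(b) Fix $p$, $M$, and $\varepsilon\in(0,1)$. For all large $\lambda$, every equilibrium satisfies*
$$\mathsf{Breach}\le C\sqrt\lambda\;\bar H_{\mathsf B}\big((1-\varepsilon)\sqrt{\lambda p\rho D}\big).$$

*Proof.* Existence is shown in Appendix B. Put $Q:=p(\omega+2)$ and
$$\Gamma(x):=\mathbb E\big[(1-w)\mathbf 1\{(1-w)/w<x\}\big].$$
Then $\Gamma(x)/x^2\to\rho/2$ as $x\downarrow0$, and $\Gamma(x)\ge c_1\min\{x,1\}^2$ for some $c_1>0$.

By (4), every hat with $(1-w)/w<(r+M+d)/Q$ enters. The definition of $d$ therefore gives
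$$d\;\ge\;\lambda p\;\mathbb E\,\Gamma\Big(\frac{r+M+d}Q\Big).\tag{6}$$
In particular $d>0$. Also $d\le p\omega/\underline w\le Q/\underline w$.

(a) Write $x=(r+M+d)/Q$. We always have $\min\{x,1\}\ge\underline wd/Q$. When $r\ge1$ we also have $\min\{x,1\}\ge\min\{1/Q,1\}$. Keeping only hats with $r\ge1$ in (6) and cancelling $d$ yields
$$Q\max\{Q,1\}\ge c_2\lambda p$$
for some $c_2>0$. For large $\lambda p$ it follows that $p\omega=Q-2p\ge\frac12\sqrt{c_2\lambda p}$. Now apply (5), and note that $\Pr[\text{no winner}]\le e^{-\omega}$. The breach bound vanishes because $z$ has a finite mean.

(b) By (5), it suffices to show that $\liminf Q^2/(\lambda p\rho)\ge D$ along every sequence of equilibria with $\lambda\to\infty$. Suppose the ratio converges along a subsequence to a finite limit $A$. By the proof of (a), $A>0$.

From (6) we have $d\ge c_1\lambda p(\underline wd/Q)^2$, so $d$ is bounded. Pass to a further subsequence with $d\to d_\infty$. Fatou's lemma applied to (6) gives
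$$d_\infty\ge\frac{\mathbb E(r+M+d_\infty)^2}{2A}.$$
Hence $d_\infty>0$, and $A\ge D$ by (1). ∎

## 6 Generalized Model I: Arbitrary Programs

Fix any program with budget $M$ and any equilibrium. Let $U(\theta)\ge0$ be the best payoff available to type $\theta$, and let $R:=\lambda\,\mathbb EU(\theta)$ be the hats' total expected payoff. Let $W$ be the examiners' total weight. Let $v_{\rm win}$ be the winner's non-monetary reward. Any quantity with the subscript "win" is zero when there is no winner.

**Lemma 2.** *For every $T>0$ and every weight $w$,*
$$R\le M+\mathbb Ev_{\rm win},\tag{7}$$
$$U(\mathsf B,w,T)\ge Tw\,\mathbb E\frac1{1+W}-k,\tag{8}$$
$$\lambda\beta\,\mathbb E_wU(\mathsf B,w,T)\le R+T\,\frac{\mathsf{Breach}}{\bar H_{\mathsf B}(T)}.\tag{9}$$

*Proof.* Summing payoffs gives (7). For (8), the hat can stay out, examine, and exploit. The program does not see it, so it faces total weight distributed as $W$.

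For (9), let $e(w,z)$ be the equilibrium probability that type $(\mathsf B,w,z)$ wins and exploits, and put $u(w):=U(\mathsf B,w,0)$. A hat with zero motivation can copy that type's plan, so
$$U(\mathsf B,w,z)\le u(w)+z\,e(w,z).$$
The function $U(\mathsf B,w,\cdot)$ is a supremum of nondecreasing affine functions. It is therefore nondecreasing and convex. Convexity gives
$$U(\mathsf B,w,T)\le u(w)+T\,e(w,z)\qquad\text{for }z>T.$$
Average over $w$ and over $z\sim H_{\mathsf B}$ conditioned on $z>T$. Monotonicity gives $\lambda\beta\,\mathbb Eu(w)\le R$, and the add-one formula gives $\mathsf{Breach}=\lambda\beta\,\mathbb Ee(w,z)$. ∎

**Theorem 2.** *Let $\lambda\ge1$, $k\ge0$, and $M\ge0$, and write $\sigma:=\sqrt{\mathbb Ez^2}$. Every equilibrium of every program with budget $M$ satisfies*
$$\mathsf{Breach}\;\ge\;\frac{\beta\underline w}4\;\bar H_{\mathsf B}\Big(\frac{4(\lambda k+M+\sigma)}{\beta\underline w}\Big).$$

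*Proof.* Let $X:=\lambda\,\mathbb E[1/(1+W)]$. Since $\mathbb EW\le\lambda$, Jensen's inequality gives $X\ge1/2$.

Let $q_i$ be hat $i$'s winning probability given the set of examiners. Then $q_i\le2/(1+W)$, so $\sum_iq_i^2\le2/(1+W)$. By Cauchy–Schwarz,
$$\mathbb Ev_{\rm win}\le\mathbb E\sum_iq_iz_i\le\sigma\sqrt{2X}\le2X\sigma.$$
Combining this with (7)–(9) and $2X\ge1$ gives
$$T\,\frac{\mathsf{Breach}}{\bar H_{\mathsf B}(T)}\ge X\big(\beta\underline wT-2(\lambda k+M+\sigma)\big).$$
Take $T=4(\lambda k+M+\sigma)/(\beta\underline w)$. ∎

**Corollary 1.** *Fix $M$ and consider a sequence of pairs $(\lambda,k)$ with $\lambda\ge1$ and $k$ bounded. There are programs with budget $M$ and equilibria with $\mathsf{Breach}\to0$ if and only if $\lambda k\to\infty$.*

*Proof.* If $\lambda k$ is bounded along a subsequence, apply Theorem 2. Otherwise, apply Theorem 1(a) to the unseeded pool with $p=k/2$. ∎

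Theorem 2 leaves room for a program that deters exploits worth as much as order $\lambda k$. Our main technical result shows that, with bounded charges and a firm budget, the square root is the true limit.

**Theorem 3.** *Fix $k>0$, $M,L\ge0$, and $\varepsilon>0$. There is $c>0$ such that the following hold for all large $\lambda$.*

*(a) Every equilibrium of every pay-on-access $(M,L)$-program satisfies*
$$\mathsf{Breach}\ge c\,\bar H_{\mathsf B}\big((1+\varepsilon)\sqrt{\lambda k\rho D}\big).$$

*(b) Let $Z_\lambda:=\mathbb E\max_iz_i$. Every equilibrium of every $(M,L)$-program satisfies*
$$\mathsf{Breach}\ge c\,\bar H_{\mathsf B}\big(5\sqrt{\lambda k\rho Z_\lambda}\big).$$

The proof is in Appendix A. Its idea is as follows. To deter outsiders with motivation $T$, a program needs total examining weight of about $T/k$. To deter insiders, it must attach a reward of about $T$ to reporting. Such a reward gives skilled hats large rents unless the examiners have almost the highest possible skill. When $T$ is too large, there are not enough such hats.

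**Corollary 2.** *Suppose $-\ln\bar H_{\mathsf B}(t)\sim\kappa t^s$ for some $\kappa,s>0$, and fix $M\ge0$ and $L\ge k>0$. Let $\mathsf{Breach}^*$ be the infimum of $\mathsf{Breach}$ over all pay-on-access $(M,L)$-programs and their equilibria. Then*
$$-\ln\mathsf{Breach}^*\sim\kappa\,(\lambda k\rho D)^{s/2}\qquad(\lambda\to\infty).$$
*A pool with price $p$ attains at least a fraction $(p/k)^{s/2}-o(1)$ of this exponent in every equilibrium.*

*Proof.* Take logarithms in Theorems 1(b) and 3(a). Then let $\varepsilon\downarrow0$ and $p\uparrow k$. ∎

*The example.* For the parameters in Section 1, $\rho=2$ and $D=0.8+\sqrt{1.6}$, so $\alpha=\frac12\sqrt{\rho D}\approx1.016$. For a passive closed system, (3) shows that all hats with $z>k(\omega+2)/\underline w$ enter, which forces $\omega\to\infty$. The entry cutoff is at least $k\omega$ at every skill, so the ratio of good to bad entrants is at most $4e^{-k\omega/2}$. This gives the first row of the table.

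## 7 Generalized Model II: Many Systems

Pools draw on a small group of highly skilled hats, and they might compete those hats away from one another. We show that this changes only the constants.

Fix finitely many systems $j$, with values $V_j>0$. Each is open and passive, closed and passive, or closed with an unseeded pool of price $p_j<k_j$. At least one has a pool. As in [PP26], each hat targets at most one system.

**Theorem 4.** *This game has an equilibrium for every $\lambda$. There are $c,C>0$ such that, for all large $\lambda$ and in every equilibrium, every pooled system satisfies*
$$\mathsf{Breach}\le C\sqrt\lambda\,\bar H_{\mathsf B}(c\sqrt\lambda)\quad\text{and}\quad\Pr[\text{no winner}]\le e^{-c\sqrt\lambda}.$$
*If exactly one system is open, its breach probability tends to $\beta$.*

The proof is in Appendix B. With one open and one closed system, adding a pool thus reverses the security ranking of [PP26, Theorem 1]. The gain does not depend on pushing attackers toward other targets, since every system may run a pool at once.

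### 7.1 Further generalizations

**Remark 1 (Bad hats who never report).** In the main model of [PP26], bad winners always exploit. Our proofs of Theorems 1(a), 2, 3, and 4 and of Corollary 1 apply under that restriction. Only the constant in Theorem 1(b), and hence in Corollary 2, relies on bad hats entering for the bounty.

**Remark 2 (Residual costs and general skills).** Consider one system, and suppose examining it still costs $k_0\in[0,k)$ with access. Allow any weight distribution on $[\underline w,1]$ with $1$ in its support. Suppose
$$\bar H_{\mathsf B}(\xi t)/\bar H_{\mathsf G}(t)\to0\quad\text{as }t\to\infty,\qquad\text{for some }\xi>0\text{ with }\xi k_0<k.$$
Then every pool with $p>0$ and $\xi k_0<p+k_0<k$ has $\mathsf{Breach}\to0$ in every equilibrium.

To see this, choose $\delta>0$ so that $b:=(k_0+p\delta)/(1-\delta)$ satisfies $\xi b<p+k_0$. By (4), good hats with $w>1-\delta$ and $z>b(\omega+2)$ enter. Hence $\omega\ge c\lambda\bar H_{\mathsf G}(b(\omega+2))$, which forces $\omega\to\infty$. The argument for (5) now gives
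$$\mathsf{Breach}\le\frac{\lambda\beta}\omega\bar H_{\mathsf B}\big((p+k_0)\omega\big)\le C\,\frac{\bar H_{\mathsf B}((p+k_0)\omega)}{\bar H_{\mathsf G}(b(\omega+2))}\to0.$$
In our example, it suffices that access cuts the cost of examination by more than half.

## 8 Discussion and Open Directions

*AI.* Automated tools plausibly raise $\lambda$ and lower $k$. By Corollary 1, their product decides whether an owner with a bounded budget can make breaches rare. Secrecy may become arbitrarily cheap to defeat and still be useful, provided the population grows faster.

*Leaks.* We assume that buyers cannot share access. This fits hosted services and test environments better than it fits source code. Some ability to exclude is unavoidable, since Theorem 2 rules out vanishing breach probability when $k=0$. A model of partial leakage or collusion would be valuable.

*Other limitations.* Our rates are asymptotic, and hats are risk neutral. The owner must be trusted to pay, and not to claim the pot with a planted flaw. Like [PP26], we consider one vulnerability that is certain to be found by someone who looks. A pool attracts far fewer examiners than an open system, which would matter if discovery could fail or its speed were important.

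*Richer programs.* Theorem 3(b) leaves a gap of order $\sqrt{Z_\lambda}$ in the deterrence level when hats can be charged without receiving access. For exponential motivations this is of order $\sqrt{\ln\lambda}$. We have not determined the optimal rate when charges are unlimited or the budget holds only in expectation.

## 9 Conclusion

In the model of Park and Park, obscurity selects for bad hackers when its cost is burned. If the owner can instead collect that cost and pay it to the hacker who reports, the breach probability vanishes at no expense. No open system with a bounded budget can match this. Among pay-on-access programs, and for the tails in Corollary 2, a single price and a single prize come arbitrarily close to the best possible exponent.

## Appendix A: Proof of Theorem 3

Let $T=(1+\varepsilon)\sqrt{\lambda k\rho D}$ in case (a), and $T=5\sqrt{\lambda k\rho Z_\lambda}$ in case (b). If the claim fails, there is a sequence of programs and equilibria with
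$$\lambda\to\infty\qquad\text{and}\qquad\mathsf{Breach}/\bar H_{\mathsf B}(T)\to0.$$
All limits below are along this sequence. By full support and the moment assumption, $Z_\lambda\to\infty$ and $Z_\lambda\le(\lambda\,\mathbb Ez^4)^{1/4}$. In both cases, therefore, $Z_\lambda=o(T)$ and $T=o(\lambda)$.

**Step 1: Deterring outsiders requires a crowd.**

By (7), $R\le M+Z_\lambda=o(T)$. So (9) gives $\mathbb E_wU(\mathsf B,w,T)=o(T/\lambda)$. Averaging over an interval $[1-\delta,1]$, with $\delta\to0$ slowly enough, we find weights $w_0\to1$ such that
$$U_0:=U(\mathsf B,w_0,T)=o(T/\lambda).\tag{10}$$
We call $(\mathsf B,w_0,T)$ the *test type*. Since $U_0\to0$, (8) gives
$$\mathbb E\frac1{1+W}\le(1+o(1))\frac kT.\tag{11}$$
In particular, the probability of no winner tends to zero.

**Step 2: Deterring insiders makes payoffs rise with skill.**

A *state* specifies all types and all random choices except the identity of the winner. It includes what each hat would do on winning. In a given state, define for hat $i$:

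- $x_i\in\{0,1\}$, its decision to examine, and $W_{-i}$, the other examiners' total weight;
- $v_i$ and $t_i^+$, its non-monetary reward and its transfer if it wins and follows its plan;
- $t_i^-$, its expected transfer given that another examiner wins, or its transfer when nobody reports if there is no other examiner.

If $x_i=0$, set $v_i=0$ and $t_i^+=t_i^-$. Put
$$q_i:=\frac{x_iw_i}{w_i+W_{-i}},\qquad q_i^0:=\frac{\max\{x_i,A_i\}\,w_0}{w_0+W_{-i}}.$$
Since $W-1\le W_{-i}\le W$,
$$w_0q_i\le q_i^0,\qquad\frac{w_0\max\{x_i,A_i\}}{1+W}\le q_i^0,\qquad\max\{q_i,q_i^0\}\le\frac2{1+W}.\tag{12}$$

Fix a hat of type $\theta$ and drop its index. Its equilibrium payoff is
$$U(\theta)=\mathbb E\big[t^-+q(v+t^+-t^-)-kx(1-A)\big].\tag{13}$$
Once the plan is fixed, the hat's true weight enters this expression only through $q$. This is because the program does not observe weights, and the other examiners' relative chances do not depend on this hat.

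Transfers are bounded in absolute value by $M$ plus $L$ times the number of hats. So, for fixed $\lambda$, $\mathsf e$, and $z$, the payoffs of all plans are differentiable in $w$ with a common bound on the derivative. Their supremum $U$ is Lipschitz in $w$. Wherever $U$ is differentiable, its derivative equals that of an optimal plan. Since $w\,\partial_wq=q(1-q)$, for almost every $\theta$ we have
$$w\,\partial_wU(\theta)=\mathbb E\big[q(1-q)(v+t^+-t^-)\big].\tag{14}$$

The test type can copy $\theta$'s first-stage choice, examine whenever $\theta$ would or it has access, and exploit on winning. It then bears the same examination costs as $\theta$, and its transfer on winning is at least $-L$. Therefore
$$U_0\ge\mathbb E\big[t^-+q^0(T-L-t^-)-kx(1-A)\big].$$
Comparing with (13) and using $U(\theta)\ge0$ gives
$$\mathbb E\big[q(v+t^+-t^-)\big]\ge(T-L)\,\mathbb Eq^0-\mathbb E[q^0t^-]-U_0.\tag{15}$$

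Let $L_i:=LA_i$ in case (a) and $L_i:=L$ in case (b). Define
$$\tau_i^\pm:=t_i^\pm+L_i\ge0,\qquad\ell_i:=q_i^0\tau_i^-+q_i^2\tau_i^+.$$
We have $t^-\le\tau^-$, $\;t^+-t^-\le\tau^+$, and $q^2v\le qv$. So (14) and (15) yield
$$w\,\partial_wU(\theta)\ge(T-L)\,\mathbb Eq^0-U_0-\mathbb E[qv]-\mathbb E\ell.\tag{16}$$

**Step 3: The budget controls the error term.**

Let $\Pi:=M+\sum_iL_i$. In every outcome, the numbers $t_i+L_i$ are nonnegative and sum to at most $\Pi$. Averaging over the winner gives, in every state,
$$\sum_i\big(q_i\tau_i^++(1-q_i)\tau_i^-\big)\le\Pi.$$
Unless $i$ is the only examiner, $1-q_i\ge\underline w/2$. If $i$ is the only examiner, then $\tau_i^-\le\Pi$, by the budget constraint for the outcome with no report. Hence $\sum_i(\tau_i^-+q_i\tau_i^+)\le C\Pi$, and (12) gives
$$\sum_i\ell_i\le\frac{C\,\Pi}{1+W}.\tag{17}$$

**Step 4: The winner must have nearly the highest skill.**

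Let $h=h(\mathsf e,z)$ satisfy $0\le h\le\Phi$ for a number $\Phi=o(T)$, and define
$$\varphi(\theta):=\min\{T(1-w),\,h\}.$$
For fixed $(\mathsf e,z)$, the function $\varphi wf$ is nonnegative and Lipschitz in $w$, and it vanishes at $w=1$. Since $f$ is positive and Lipschitz, $-\partial_w(\varphi wf)\le(T+C\Phi)f$ almost everywhere. Integrating by parts and using $U\ge0$,
$$\int_{\underline w}^1\varphi\,w\,(\partial_wU)\,f\,dw\le(T+C\Phi)\int_{\underline w}^1Uf\,dw.$$
Multiply (16) by $\lambda\varphi$ and average over types. The add-one formula gives
$$(T-L)\,\mathbb E\sum_i\varphi_iq_i^0\le(T+C\Phi)R+\lambda U_0\,\mathbb Eh+\Phi\,\mathbb Ev_{\rm win}+\Phi\,\mathbb E\sum_i\ell_i.$$
By (7) and (10), for large $\lambda$,
$$\mathbb E\sum_i\varphi_iq_i^0\le(1+o(1))\big(M+\mathbb Ev_{\rm win}\big)+o(1)\,\mathbb Eh+\frac{2\Phi}T\,\mathbb E\sum_i\ell_i.\tag{18}$$
By (12), the left side is at least $w_0\,\mathbb E\varphi_{\rm win}$.

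**Step 5: Proving part (a).**

Fix $\gamma>1$ and choose
$$a:=M+\sqrt{\mathbb E(r+M)^2},\qquad\Phi:=\lambda^{2/5},\qquad h:=\min\{a+\gamma r,\ \Phi\}.$$
Then $\mathbb Eh=O(1)$, and $h\ge a$ for large $\lambda$.

*Removing the error term.* Let $n:=\sum_i\max\{x_i,A_i\}$. If $n=0$, every $\ell_i$ is zero. Otherwise $\Pi\le(M+L)n$. In both cases, (12) and (17) give $\sum_i\ell_i\le C\sum_iq_i^0$.

Let $Y_0$ count the hats with $T(1-w_i)<a$. It is Poisson with mean $O(\lambda/T)$. Every other hat has $\varphi_i\ge a$. By (12), (2), and (11),
$$\mathbb E\sum_iq_i^0\le\frac1a\,\mathbb E\sum_i\varphi_iq_i^0+\mathbb E\frac{2Y_0}{1+W}\le\frac1a\,\mathbb E\sum_i\varphi_iq_i^0+O(1).$$
Since $\Phi/T\to0$, the last term of (18) can be absorbed, leaving
$$\mathbb E\varphi_{\rm win}\le(1+o(1))\big(M+\mathbb Ev_{\rm win}\big)+o(1).\tag{19}$$

*What the program needs.* The reward $v_{\rm win}$ equals $r_{\rm win}$ unless there is a breach. Eventually $\mathsf{Breach}\le\bar H_{\mathsf B}(T)=O(\lambda^{-2})$. So Hölder's inequality gives
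$$\mathbb Ev_{\rm win}-\mathbb Er_{\rm win}\le(\lambda\,\mathbb Ez^4)^{1/4}\,\mathsf{Breach}^{3/4}\to0.$$
The truncation at $\Phi$ is also negligible:
$$\mathbb E\sum_i(a+\gamma r_i-\Phi)_+\le\lambda\,\mathbb E(a+\gamma r)^4/\Phi^3\to0.$$
A winner exists with probability tending to one, so $\mathbb Eh_{\rm win}\ge a+\gamma\,\mathbb Er_{\rm win}-o(1)$. Put $\psi:=h-\varphi$. Subtracting (19) and using $\gamma>1$, we obtain
$$\mathbb E\psi_{\rm win}\ge a-M-o(1).\tag{20}$$

*What the population supplies.* Define
$$Y:=\sum_i\big(a+\gamma r_i-T(1-w_i)\big)_+,$$
where the sum runs over all hats. Then $\sum_i\psi_i\le Y$. Substituting $y=T(1-w)$ and using dominated convergence,
$$\mathbb EY=(1+o(1))\,\frac{\lambda\rho}T\cdot\frac{\mathbb E(a+\gamma r)^2}2,\qquad\operatorname{Var}Y\le\frac{C\lambda}T\,\mathbb E(a+\gamma r)^3.$$
By Chebyshev's inequality, $\Pr[Y>\gamma\,\mathbb EY]=O(\lambda^{-1/2})$.

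In every state, the sum $\sum_iq_i\psi_i$ is at most $\Phi$, and $W$ times this sum is at most $Y$. The sum is therefore at most $(Y+\Phi)/(1+W)$. Using (11),
$$\mathbb E\psi_{\rm win}\le(\gamma\,\mathbb EY+\Phi)(1+o(1))\frac kT+O(\Phi\lambda^{-1/2})=\frac{\gamma\,\mathbb E(a+\gamma r)^2}{2(1+\varepsilon)^2D}+o(1).$$

Compare this with (20). Let $\lambda\to\infty$ and then $\gamma\downarrow1$. By (1), $\mathbb E(a+r)^2=2(a-M)D$. We conclude that
$$a-M\le\frac{a-M}{(1+\varepsilon)^2},$$
which is impossible because $a>M$. This proves (a).

**Step 6: Proving part (b).**

Take $h\equiv\Phi:=4Z_\lambda$. Here $\Pi$ is $M$ plus $L$ times the number of hats. So (17), (2), and (11) give $\mathbb E\sum_i\ell_i=O(\lambda/T)$. Since $\lambda/T^2\to0$ and $\mathbb Ev_{\rm win}\le Z_\lambda$, (18) gives
$$\mathbb E\varphi_{\rm win}\le\big(\tfrac14+o(1)\big)\Phi.$$
Hence, with probability at least $3/4-o(1)$, there is a winner and it satisfies $T(1-w)<\Phi$.

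The number $Y_1$ of such hats is Poisson with mean $m=(1+o(1))\lambda\rho\Phi/T\to\infty$. By (12) and (11), the probability that one of them wins is at most
$$4m\,\mathbb E\frac1{1+W}+\Pr[Y_1>2m]\le\frac{4\lambda k\rho\Phi}{T^2}+o(1)=\frac{16}{25}+o(1).$$
Since $16/25<3/4$, this is a contradiction. ∎

## Appendix B: Proof of Theorem 4

**Proving existence.** We follow Schmeidler's method [Sch73]. The argument allows seeded pools, so it also covers Theorem 1.

Discard the strictly dominated plans of buying without examining, and of examining a pooled system without buying. Finitely many pure plans remain. A strategy assigns to each type a distribution over its feasible plans. The strategies form a convex, weak\*-compact, metrizable subset of a finite product of $L^\infty$ spaces over the type distribution.

Weak\* convergence of strategies implies weak convergence of each system's intensity $\nu_j$, whose total mass $m_j$ is at most $\lambda$. The payoff from a plan targeting $j$ has the form
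$$\sum_{n\ge0}\frac{e^{-m_j}}{n!}\int g_n\,d\nu_j^{\otimes n},$$
where $g_n$ is continuous in the rivals' weights and $|g_n|\le C(1+z+n)$. Payoffs therefore converge for every type, and in $L^1$ by dominated convergence.

The best-response correspondence thus has a closed graph and nonempty convex values. By the Kakutani–Fan–Glicksberg theorem [AB06, Corollary 17.55], such a correspondence on a nonempty compact convex subset of a locally convex Hausdorff space has a fixed point. Changing the fixed point on a null set of types makes every type's plan optimal.

**Proving that every pool is large.** Fix an equilibrium and set
$$u:=\max_{j\text{ pooled}}\frac{1+d_j}{\omega_j+2}.$$
This is bounded above, because $d_j\le p_j\omega_j/\underline w$. Let $R_{\rm pool}$ be the total expected payoff of the hats who target pooled systems. We bound it in two ways.

*Lower bound.* Call a hat a *candidate* if it is good, $z\in[1,2]$, and $1-w\le c_3u$, where $c_3$ is a small constant. The expected number of candidates is at least $c\lambda u$. Applying (4) to the pool that attains $u$ shows that each candidate earns at least $c_4u$ in equilibrium, for some $c_4>0$.

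If a candidate targets a system $j$ with no pool, then $c_4u\le2V_j/\omega_j$ by (3). That system therefore has at most $\omega_j/\underline w\le C/u$ entrants in expectation. So at least $c\lambda u-C/u$ candidates target pools, in expectation. All equilibrium payoffs are nonnegative, and hence
$$R_{\rm pool}\ge c_5\lambda u^2-C\tag{21}$$
for some $c_5>0$.

*Upper bound.* In each pool, $P_j(w)\le3u$ by (3). An entrant who plans to report has $\pi\ge0$, so (3) and (4) give $1-w\le C(z+1)u$. An entrant who plans to exploit has $p_j\le3zV_ju$, which implies the same bound. Given $(\mathsf e,z)$, a hat therefore targets a pool with probability at most $C(z+1)u$.

Unseeded pools pay out no more than they collect. So $R_{\rm pool}$ is at most the sum over pools of $V_j$ times the winner's expected motivation. Splitting motivations at any level $K$ gives
$$R_{\rm pool}\le CK+C\lambda u^2\,\mathbb E\big[z(z+1)\mathbf 1\{z>K\}\big],$$
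with $C$ independent of $K$. Choose $K$ so that the coefficient of $\lambda u^2$ is at most $c_5/2$. Together with (21), this gives $\lambda u^2\le C$.

Every pool therefore has $\omega_j+2\ge1/u\ge c\sqrt\lambda$. The two bounds in the theorem follow from (5) and from $\Pr[\text{no winner}]\le e^{-\omega_j}$.

**Proving the claim about the open system.** The expected number of hats in pools is at most $C\lambda u=O(\sqrt\lambda)$.

An entrant to a passive closed system has $z\ge k_j\omega_j/V_j$, by (3). Markov's inequality then gives $\omega_j^2\le\lambda V_j\,\mathbb Ez/k_j$. So these systems also attract $O(\sqrt\lambda)$ hats in expectation. Everyone else targets the open system, where payoffs are positive.

Let $P_{\rm all}(w)$ be the winning probability when all hats compete. In the open system, a hat wins with probability at least $P_{\rm all}(w)$. Moreover $P_{\rm all}\le C/\lambda$ by (3), and $\lambda\,\mathbb EP_{\rm all}(w)=1-e^{-\lambda}$.

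A bad hat therefore wins the open system with probability at least $\beta-O(\lambda^{-1/2})$. Likewise, a good hat wins it with probability at least $1-\beta-O(\lambda^{-1/2})$. These probabilities sum to at most one, and bad winners there exploit. The breach probability thus tends to $\beta$. ∎
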